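\documentclass{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fast Randomized Ruling Sets\\ with Sublinear Communication per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give randomized ruling set algorithms for arbitrary $n$-vertex graphs. All of them succeed with high probability.
For every fixed $\eps>0$, we compute a 2-ruling set on a congested clique in $O(1)$ rounds with $O(n^{1+\eps})$ messages, and no node sends or receives more than $n/2^{\Omega(\log^{2/3}n)}$ of them.
Here node IDs are known in advance, and each node outputs its own membership.
A slightly larger radius allows much larger savings.
On machines with $O(n^\delta)$ words of memory, for any fixed $\delta>0$, we compute a 3-ruling set in $O(\log\log n)$ rounds and a 4-ruling set in $O(\log\log\log n)$ rounds.
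We also compute a 3-ruling set in $\poly(\log\log n)$ rounds of the LOCAL model.
In these last two models, the published bounds for every constant radius on general graphs are $\log^{\Omega(1)}n$.
\end{abstract}

\section{Introduction}

In the \emph{congested clique}, the $n$ vertices of an input graph $G$ are processors, and any two of them can exchange $O(\log n)$ bits per round.
A basic symmetry-breaking task in this model is to find a \emph{$\beta$-ruling set}: an independent set that has a member within $\beta$ hops of every vertex.
The case $\beta=1$ is the maximal independent set (MIS) problem, which can be solved in $O(\log\log\Delta)$ rounds on graphs of maximum degree $\Delta$~\cite{GGKMR}.
Hegeman, Pemmaraju and Sardeshmukh~\cite{HPS} proved that $O(\log\log\log n)$ rounds suffice for $\beta=2$.
Cambus, Kuhn, Pai and Uitto~\cite{CKPU} reduced this to $O(1)$, and Giliberti and Parsaeian~\cite{GP} obtained a deterministic constant-round algorithm for machines with linear memory.

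The number of rounds is thus settled, but these algorithms use a great deal of communication.
Each of them collects up to $\Theta(n)$ words at a single node.
They also communicate over the edges of $G$, which costs $\Theta(n^2)$ messages on dense graphs.
Pai et al.~\cite{PPPRR} compute a 2-ruling set with only $O(n\log^2n)$ messages, but take $O(\Delta\log n)$ rounds.

Collecting $\Theta(n)$ words is impossible in the low-memory \emph{massively parallel computation} (MPC) model, whose machines hold $n^\delta$ words.
There the fastest published algorithm for general graphs, due to Kothapalli, Pai and Pemmaraju~\cite{KPP}, takes $O(\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$ rounds for constant $\beta\ge2$.
In the LOCAL model the corresponding bound is $O(\log^{1/\beta}\Delta)+\poly(\log\log n)$~\cite{KP,BKP,Gha,RG}, against a lower bound of $\Omega(\log\log n/\log\log\log n)$~\cite{BBO}.
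Faster algorithms are known when the radius grows with $n$~\cite{GV,KPP} or the graph is sparse.
In particular, Baumecker et al.~\cite{BLMU} find a 2-ruling set in $O(\log\log\log n)$ low-memory MPC rounds when the arboricity is at most $2^{\poly(\log\log n)}$.

\subsection{Main Results}

The \emph{load} of a congested clique algorithm is the largest number of messages that a node sends or receives in one round.
The following results hold with high probability on every graph with $n$ vertices and $m$ edges, under the model conventions of Section~\ref{sec:prelim}.

\begin{itemize}
\item For fixed $\eps>0$, a 2-ruling set can be computed on a congested clique in $O(1)$ rounds, with $O(n^{1+\eps})$ messages and load $n/2^{\Omega(\log^{2/3}n)}$ (Theorem~\ref{thm:two}).
This keeps the radius of~\cite{HPS} and the running time of~\cite{CKPU,GP}, and lowers both measures of communication.

\item A 3-ruling set can be computed in $\poly(\log\log n)$ LOCAL rounds (Theorem~\ref{thm:local}).
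This improves exponentially on $O(\log^{1/3}n)$ and is within a polynomial of the lower bound of~\cite{BBO}.

\item In MPC with $O(n^\delta)$ words per machine, for fixed $\delta>0$, and $O(m)+n^{1+o(1)}$ words in total, a 3-ruling set can be computed in $O(\log\log n)$ rounds and a 4-ruling set in $O(\log\log\log n)$ rounds (Theorem~\ref{thm:mpc}).
The bounds of~\cite{KPP} for these radii are roughly $\log^{1/14}n$ and $\log^{1/30}n$.
Our two running times also hold on a congested clique with load $O(n^{7/8})$ (Corollary~\ref{cor:clique}).
\end{itemize}

For radius 2 the saving in load is subpolynomial. We obtain polynomial savings only for radius 3 and above.

The main new tool lies behind the last two results.
Known sparsification methods turn a dominating set into a sparser set, but each application moves the set one hop further from the vertices it serves.
We show how to recover that hop.
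Each cluster around the sparser set chooses new dominators by greedy set cover.
The analysis of the greedy algorithm gives every dominator a private adjacent or equal vertex, its \emph{token}, and the tokens induce a graph of low degree.
We then let some tokens join the ruling set.
A dominator adjacent to many other dominators has many tokens within two hops, so one of these joins, and every vertex served by that dominator is then within three hops of the ruling set.
The dominators that are still needed therefore induce a sparse graph.

\subsection{Technical Preliminaries}\label{sec:prelim}

\paragraph{Models.}
On the congested clique the nodes are $V=\{1,\dots,n\}$, any node can address any other by its ID, and each node initially knows its incident edges in $G=(V,E)$.
At the end each node must know whether it is in the ruling set.
In~\cite{HPS} every node learns the entire set. One further round achieves this, but that round is not covered by our load and message bounds.

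In the LOCAL model, messages have unlimited size and travel only along edges of $G$. The vertices know $n$.
In low-memory MPC, the input is spread over machines with $O(n^\delta)$ words each, and in a round a machine can send and receive that many words.
Sorting and prefix sums take $O(1)$ MPC rounds with linear total memory~\cite{GSZ}.
Within the same bounds, every vertex can therefore learn the minimum of values held by its neighbors.
Likewise, records with a common key can be counted, and can be moved to one machine if they occupy $O(n^\delta)$ words.

\paragraph{Notation.}
We write $N(v)$ for the neighbors of $v$ and $N^r[X]$ for the vertices within $r$ hops of a vertex or set $X$, and put $N[X]=N^1[X]$.
The maximum degree of a graph $H$ is $\Delta(H)$.
Throughout, $n$ is sufficiently large and $\lambda=\lceil c\ln n\rceil$ for a sufficiently large constant $c$.

\paragraph{Probability.}
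\emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c'}$, for any desired constant $c'$.
We take union bounds over polynomially many events of probability $e^{-\Omega(\lambda)}$ without comment.
If $Y$ is a sum of independent indicators with mean at most $\mu$, then $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ (Chernoff), and $\Pr[Y\ge j]\le\mu^j$ for integers $j\ge1$.
Suppose $f$ is a function of at most $n$ independent variables, each of which can change it by at most $\tau$.
Then $f$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/(n\tau^2))$ (McDiarmid).
Each random choice is made with $O(\log n)$ bits of precision, which adds only an inverse polynomial error.

\paragraph{MIS in the LOCAL model.}
We use the following result of Ghaffari~\cite{Gha} and Rozho\v{n} and Ghaffari~\cite{RG}.
On a graph with at most $n$ vertices and maximum degree at most $\Delta$, an MIS can be computed w.h.p.\ in $O(\log\Delta)+\poly(\log\log n)$ LOCAL rounds.
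The algorithm uses $\poly(\log n)$ random bits per vertex.

\paragraph{Sparsification.}
The next procedure is due to Kothapalli and Pemmaraju~\cite{KP}.

\begin{lemma}\label{lem:sparsify}
Let $a\ge4\lambda$, let $k\ge1$ be an integer, and let $Q\subseteq V$ satisfy $\Delta(G[Q])\le a^k$.
There is a procedure $\textsc{Sparsify}(Q,a,k)$, taking $O(k)$ LOCAL or MPC rounds, that returns $S\subseteq Q$ with $Q\subseteq N[S]$.
W.h.p., $|N[s]\cap S|\le a^2$ for every $s\in S$.
\end{lemma}
\begin{proof}
In iteration $i=1,\dots,k$, each remaining vertex of $Q$ joins $S$ with probability $\min\{1,\lambda/a^{k-i}\}$.
The new members and their neighbors are then deleted.
The last probability is 1, so $Q\subseteq N[S]$.

A vertex with more than $a^{k-i}$ remaining neighbors survives iteration $i$ with probability at most $e^{-\lambda}$.
So w.h.p.\ each iteration $i$ starts with maximum degree at most $a^{k-i+1}$.
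A remaining vertex then expects at most $\lambda a$ neighbors to join in that iteration, and w.h.p.\ at most $2\lambda a\le a^2-1$ do.
Vertices that join in different iterations are not adjacent. \qed
\end{proof}

\section{2-Ruling Sets in Constant Rounds with Sublinear Load}\label{sec:two}

Fix $0<\eps\le1/4$.
Call $V'\subseteq V$ \emph{residual} for an independent set $I$ if
\[V'\cap N[I]=\emptyset\qquad\text{and}\qquad V\setminus V'\subseteq N^2[I].\]
For $\beta\ge2$, adding a $\beta$-ruling set of $G[V']$ to $I$ gives a $\beta$-ruling set of $G$.

The algorithm has three steps.
The first finds a residual set that induces degree at most $n^\eps$, without communicating over all edges of $G$.
The second lowers the degree to $q^3$ with load $O(n/q)$.
The third simulates a LOCAL algorithm on what is left.
The parameter $q$ is an integer with $2^{\sqrt{\log n}}\le q\le n^{o(1)}$, and is chosen at the end.

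\subsection{Routing and Sampling Tools}

Lenzen's routing protocol~\cite{Len} does not promise sublinear load, so we route through random relays, in the manner of Valiant and Brebner~\cite{VB}.

\begin{lemma}\label{lem:route}
Each of the following tasks takes $O(1)$ rounds w.h.p.
\begin{enumerate}
\item[(i)] Deliver $M$ messages, where each node is the source of at most $\sqrt n$ and the destination of at most $\ell\le n$, or vice versa.
This uses $O(M)$ messages and load $O(\ell+\sqrt n)$.
\item[(ii)] Let every node read one bit from each of at most $h\le\sqrt n$ nodes of its choice, where each node holds a single bit.
This uses $O(nh)$ messages and load $O(h\sqrt n)$.
\item[(iii)] Let $h\le\sqrt n$ nodes announce their IDs to all nodes.
This uses $O(nh)$ messages and load $O(\sqrt n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each source tells each of its destinations how many messages to expect.
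A destination numbers its incoming messages consecutively modulo $n$, starting from an independent uniform offset, and tells each source its interval of numbers.
A message with number $i$ is relayed by node $i$.
Thus a relay holds at most one message per destination.

The number of messages from a given source to a given relay is a sum of independent indicators, one per destination, with mean at most $n^{-1/2}$.
It is therefore $O(1)$ w.h.p.
Similarly, the total at a relay has mean $M/n\le\sqrt n$ and is $O(\sqrt n)$ w.h.p.
In the reverse case the sources do the numbering, and the argument is symmetric.

For (ii) and (iii), arrange the nodes in a $\sqrt n\times\sqrt n$ grid.
If $n$ is not a square, some nodes play two positions.

(ii) Node $v$ sends its question about $w$ to the node in the row of $v$ and the column of $w$.
That node receives at most $h\sqrt n$ questions, asks each relevant node of its column once, and returns the answers.
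Questions and answers are routed by (i).

(iii) Node 1 numbers the announcing nodes.
The $j$th of them sends its ID to all of row $j$, and each node of that row forwards it to its column. \qed
\end{proof}

The next lemma is a weighted form of the residual sparsity of greedy MIS~\cite{ACGMW,GGKMR}. A similar form appears in~\cite{CEFH}.

\begin{lemma}\label{lem:greedy}
Sample each vertex $v$ of a set $L$ independently with probability $p_v$, and let $J$ be the greedy MIS of the sample in ID order.
W.h.p., every vertex $w\notin N[J]$ satisfies
\[\sum_{v\in(N(w)\cap L)\setminus N[J]}p_v\le\lambda.\]
\end{lemma}
\begin{proof}
Scan $L$ in ID order.
Toss the coin of $v$ only if $v$ has no neighbor in the current $J$, and add $v$ to $J$ on success.
Fix $w$.
While all tosses at neighbors of $w$ have failed, let $\Phi=\exp(\sum p_v)$, with the sum over those tosses. After a success, let $\Phi=0$.
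Since $(1-p)e^p\le1$, the final value of $\Phi$ has mean at most 1.

Every vertex in the displayed sum had its coin tossed.
So if $w\notin N[J]$ and the inequality fails, then $\Phi>e^\lambda$.
By Markov's inequality this has probability at most $e^{-\lambda}$. \qed
\end{proof}

\subsection{Heavy-Vertex Step}

Call a vertex \emph{heavy} if its degree in $G$ is at least $n^\eps$.
Let $K=n^{\eps/8}$ and $b_i=n/K^i$.
Below, $W$ always denotes $V\setminus N[I]$ for the current $I$.
The test in Line~5, which probes a few random neighbors, comes from Pai et al.~\cite{PPPRR}.

\begin{algorithm}[H]
\caption{\textsc{RemoveHeavy}}
\begin{algorithmic}[1]
\STATE $I\leftarrow\emptyset$; $L\leftarrow$ the set of heavy vertices
\FOR{$i=0,1,\dots,\lceil8/\eps\rceil$}
\STATE Form $P$ by sampling each vertex of $L$ with probability $p_i=\min\{1,\lambda/b_{i+1}\}$
\STATE Node 1 collects $G[P]$ and computes its greedy MIS $J$; $I\leftarrow I\cup J$; $L\leftarrow L\cap W$
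\STATE Each $v\in L$ probes $\lambda$ independent uniform neighbors, and leaves $L$ if one is outside $W$
\ENDFOR
\RETURN $I$ and the set $V_0$ of vertices in $W$ that are not heavy
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:heavy}
W.h.p., \textsc{RemoveHeavy} takes $O(1)$ rounds, $O(n^{1+\eps})$ messages and load $O(n^{1-\eps/2})$, and $V_0$ is residual for $I$.
Moreover $\Delta(G[V_0])\le n^\eps$, and each vertex of $V_0$ learns its neighbors in $V_0$.
\end{lemma}
\begin{proof}
We claim that w.h.p.\ the following hold at the start of iteration $i$.
\begin{enumerate}
\item[(a)] $I$ is independent, $L\subseteq W$, and every heavy vertex outside $L$ is in $N^2[I]$.
\item[(b)] Every $w\in W$ has at most $b_i$ neighbors in $L$.
\item[(c)] Every $v\in L$ has at least half of its neighbors in $W$.
\end{enumerate}
All three hold initially, and Lines 4 and 5 preserve (a).
A vertex that violates (c) passes its probes with probability at most $2^{-\lambda}$.
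If $p_i<1$, then Lemma~\ref{lem:greedy} gives (b) with the bound $\lambda/p_i=b_{i+1}$.
If $p_i=1$, as in the last iteration, then $L$ becomes empty.
This proves the claim, and (a) with $L=\emptyset$ shows that $V_0$ is residual.

Now consider the cost of one iteration.
By (b) and the Chernoff bound, w.h.p.\ every $w\in W$ has at most $2\lambda K$ neighbors in $P$.
By (c),
\[\sum_{v\in P}\deg(v)\le2\sum_{w\in W}|N(w)\cap P|\le4\lambda Kn.\]
Hence $|P|\le4\lambda Kn^{1-\eps}$.
Since $P\subseteq W$, the graph $G[P]$ has degree at most $2\lambda K\le\sqrt n-1$.
Its size is therefore $O(\lambda^2K^2n^{1-\eps})=O(n^{1-\eps/2})$.

Vertices of $P$ with degree at most $n^{1-\eps/2}$ notify their neighbors directly.
This takes at most $4\lambda Kn$ messages, and no node receives more than $|P|$ of them.
The other vertices of $P$ number at most $4\lambda n^{5\eps/8}\le n^\eps$, and they use Lemma~\ref{lem:route}(iii).
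The graph $G[P]$ is then sent to node 1 by Lemma~\ref{lem:route}(i).
Node 1 informs the members of $J$, which notify their neighbors in the same way.
Every node now knows whether it is in $W$, and the probes use Lemma~\ref{lem:route}(ii).

Finally, each vertex of $V_0$ reads from its fewer than $n^\eps$ neighbors whether they are in $V_0$.
By Lemma~\ref{lem:route}(ii), this takes $O(n^{1+\eps})$ messages and load $O(n^{1/2+\eps})=O(n^{1-\eps/2})$. \qed
\end{proof}

\subsection{Degree-Reduction Step}

We use the sampling probabilities $1/\sqrt{\deg(v)}$ of Cambus et al.~\cite{CKPU}, scaled down by $q$.
A double count shows that the scaled sample still removes all but $\lambda^2q^2n$ edges.

\begin{lemma}\label{lem:reduce}
Given the output of Lemma~\ref{lem:heavy}, we can w.h.p.\ enlarge $I$ and find a residual set $V_2$ with $\Delta(G[V_2])\le q^3$.
This takes $O(1)$ rounds, $O(n^{1+\eps})$ messages and load $O(n/q)$.
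\end{lemma}
\begin{proof}
Add the isolated vertices of $G[V_0]$ to $I$, and let $H$ be the rest of $G[V_0]$.
In this proof, neighborhoods and the degrees $d_v\ge1$ refer to $H$.

Sample each $v$ with probability $1/(q\sqrt{d_v})$.
The expected number of sampled vertices is at most $n/q$.
The expected number of edges among them is
\[\sum_{uv\in E(H)}\frac1{q^2\sqrt{d_ud_v}}\le\frac1{2q^2}\sum_{uv\in E(H)}\Big(\frac1{d_u}+\frac1{d_v}\Big)\le\frac n{2q^2}.\]
Let $J_1$ be the greedy MIS of the sample.
Put $W_1=V(H)\setminus N[J_1]$ and $V_1=V(H)\setminus N^2[J_1]$.
By Lemma~\ref{lem:greedy}, w.h.p.
\begin{equation}\label{eq:weight}
\sum_{v\in N(w)\cap W_1}d_v^{-1/2}\le\lambda q\qquad\text{for every }w\in W_1.
\end{equation}
Every $v\in V_1$ has $N[v]\subseteq W_1$. Summing (\ref{eq:weight}) over $w$ therefore gives
\[\sum_{v\in V_1}\sqrt{d_v}=\sum_{v\in V_1}\sum_{w\in N(v)}d_v^{-1/2}\le\lambda qn.\]
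Charge each edge of $H[V_1]$ to an endpoint of larger degree in $H$, breaking ties arbitrarily.
By (\ref{eq:weight}), a vertex $u$ is charged at most $\lambda q\sqrt{d_u}$ times.
So $H[V_1]$ has at most $\lambda^2q^2n$ edges.

Next sample each vertex of $V_1$ with probability $1/(\lambda q^2)$.
In expectation this sample has at most $n/q$ vertices and $n/q^2$ edges.
Let $J_2$ be its greedy MIS, add $J_1\cup J_2$ to $I$, and put $V_2=V_1\setminus N[J_2]$.
Then $V_2$ is residual, and Lemma~\ref{lem:greedy} gives $\Delta(G[V_2])\le\lambda^2q^2\le q^3$ w.h.p.

In either sample, one coin changes the number of vertices plus edges by at most $n^{1/4}+1$.
By McDiarmid's inequality, this number is at most $3n/q$ except with probability $\exp(-\Omega(\sqrt n/q^2))$.
Thus node 1 can collect each sample by Lemma~\ref{lem:route}(i) and inform the members of its MIS.
All other communication consists of $O(1)$ messages per edge of $H$. \qed
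\end{proof}

\subsection{Simulation Step}

To collect neighborhoods in constant time we adapt the opportunistic routing of Chechik and Zhang~\cite{CZ}, which Censor-Hillel et al.~\cite{CEFH} applied to MIS.
Our version uses only a few helper nodes, and each sees a sublinear part of the graph.

\begin{lemma}\label{lem:simulate}
Let $H$ be a graph on a subset of $V$ with $\Delta(H)\le q^3$, whose vertices know their incident edges.
Suppose $q^{8(r+2)}\le n^\eps$.
Then an $r$-round LOCAL algorithm on $H$ with $\poly(\log n)$ random bits per vertex can w.h.p.\ be simulated in $O(1)$ rounds, with $O(n^{1+\eps})$ messages and load $O(n/q)$.
\end{lemma}
\begin{proof}
The \emph{record} of a vertex consists of its ID, adjacency list and random bits, and occupies $O(q^3)$ words.
Designate the first $h=\lambda q^{4(r+1)}$ nodes as helpers.
Each vertex sends its record to each helper independently with probability $q^{-4}$.
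For distinct $u$ and $v$, a helper sends the record of $u$ to $v$ if it holds all records on some $u$--$v$ path with at most $r$ edges.

A fixed such path is held by no helper with probability at most $(1-q^{-4(r+1)})^h\le e^{-\lambda}$.
So w.h.p.\ each vertex learns all records within distance $r$ and can compute its output.

W.h.p.\ a helper receives at most $2n/q^4$ records.
The number of records it sends is at most the number of oriented simple paths with between 1 and $r$ edges that it holds.
This count has mean at most
\[\sum_{j=1}^r nq^{3j}q^{-4(j+1)}\le n/q^4.\]
One vertex lies on at most $\sum_{j=1}^r(j+1)q^{3j}\le2q^{4r}\le n^{1/8}$ such paths of $H$.
By McDiarmid's inequality, the count is at most $2n/q^4$ w.h.p.
Each helper therefore receives and sends $O(n/q)$ words.

A vertex sends $O(hq^3)$ words to helpers and receives $O(hq^{3r+3})$ words from them.
Both quantities are at most $q^{8(r+2)}\le n^\eps$.
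Lemma~\ref{lem:route}(i) now routes both exchanges within the stated bounds. \qed
\end{proof}

\subsection{Combining the Steps}

\begin{theorem}\label{thm:two}
For every fixed $\eps>0$ there is a $\gamma>0$ such that a 2-ruling set of any graph can be computed on a congested clique, w.h.p., in $O(1)$ rounds with $O(n^{1+\eps})$ messages and load $O(n/2^{\gamma\log^{2/3}n})$.
\end{theorem}
\begin{proof}
We may assume $\eps\le1/4$.
Let $q=\lceil2^{\gamma\log^{2/3}n}\rceil$.
By Lemmas~\ref{lem:heavy} and~\ref{lem:reduce}, it suffices to find a 2-ruling set of $G[V_2]$, whose degree is at most $q^3$.

Let $k=\lceil\sqrt{3\log q}\,\rceil$.
Compute $S=\textsc{Sparsify}(V_2,2^k,k)$ and then an MIS of $G[S]$.
Since $V_2\subseteq N[S]$, this MIS is a 2-ruling set of $G[V_2]$.
As $\Delta(G[S])\le2^{2k}$ w.h.p., the computation takes $r=O(k)+\poly(\log\log n)$ LOCAL rounds.
Now
\[8(r+2)\log q=O(\gamma^{3/2}\log n)+o(\log n),\]
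which is at most $\eps\log n$ for small $\gamma$.
So Lemma~\ref{lem:simulate} applies. \qed
\end{proof}

\section{3-Ruling Sets in $\poly(\log\log n)$ LOCAL Rounds}\label{sec:local}

We now remove the need for a node that collects a large subgraph.
Call a pair $(I,Q)$ of vertex sets an \emph{$A$-state} if $I$ is independent and
\[Q\cap N[I]=\emptyset,\qquad V=N^3[I]\cup N[Q],\qquad\Delta(G[Q])\le A.\]
The pair $(\emptyset,V)$ is an $n$-state.
The definition also gives the following way to finish.
\begin{itemize}
\item[$(*)$] If $(I,Q)$ is an $A$-state and $M$ is a $\beta$-ruling set of $G[Q]$, then $I\cup M$ is a $\max\{3,\beta+1\}$-ruling set of $G$.
\end{itemize}

We will turn an $A$-state into a $\sqrt A$-state in $O(1)$ rounds, as long as $A$ exceeds a polylogarithmic threshold.
Such a \emph{phase} first sparsifies $Q$ and forms clusters of radius 2.
It disposes of the vertices that are adjacent to many clusters.
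It then lets the clusters choose new dominators, and disposes of the dominators that are adjacent to many others.
Both disposals use the same marking step.

\subsection{Marking Step}

The procedure $\textsc{Mark}(Y,b)$ is one round in the style of Luby's algorithm~\cite{Luby}.
Each vertex of $Y$ marks itself independently with probability $1/(2b)$.
The output $J$ consists of the marked vertices with no marked neighbor, so it is an independent set.

\begin{lemma}\label{lem:mark}
Let $b\ge4\lambda$, and suppose $|N[y]\cap Y|\le b$ for all $y\in Y$.
Let $J=\textsc{Mark}(Y,b)$ and $r\ge1$.
W.h.p., every $v\in V\setminus N^r[J]$ satisfies $|N^r[v]\cap Y|<b^4$.
\end{lemma}
\begin{proof}
Each $y\in Y$ joins $J$ with probability at least $1/(4b)$.
Suppose $|N^r[v]\cap Y|\ge b^4$.
A ball of radius 2 in $G[Y]$ has at most $b^2$ vertices.
So $N^r[v]\cap Y$ contains at least $b^2$ vertices whose closed neighborhoods in $G[Y]$ are pairwise disjoint.
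These vertices join $J$ independently.
The probability that none joins is at most $e^{-b/4}\le e^{-\lambda}$. \qed
\end{proof}

\subsection{Dominator-Selection Step}

The procedure \textsc{Cover} receives a set $X\subseteq V$ that is partitioned into parts $X_s$.
Each $x\in X$ comes with a vertex $c(x)\in N[x]$, its old dominator.
The \emph{candidates} for part $X_s$ are the pairs
\[(u,\;N[u]\cap X_s)\ \text{ for }u\in X,\qquad\text{and}\qquad(u,\;\{x\in X_s:c(x)=u\})\ \text{ for }u\in c(X_s).\]
In the first kind of candidate, $u$ ranges over all of $X$, including the other parts.
The second kind is needed only in Section~\ref{sec:mpc}.

\begin{algorithm}[H]
\caption{\textsc{Cover}}
\begin{algorithmic}[1]
\FOR{each part $X_s$ in parallel}
\STATE Declare all vertices of $X_s$ unassigned
\WHILE{$X_s$ has an unassigned vertex}
\STATE Choose a candidate $(u,F)$ for which $F$ has the most unassigned vertices
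\STATE Let the \emph{block} $Z$ consist of these vertices, and assign them to the \emph{dominator} $u$
\STATE Choose a \emph{token} from $Z$ uniformly and independently at random
\ENDWHILE
\ENDFOR
\RETURN the set $D$ of all dominators and the set $T$ of all tokens
\end{algorithmic}
\end{algorithm}

Ties in Line~4 are broken by a fixed rule, so the blocks do not depend on the tokens.
Part (iii) below rests on the classical harmonic-sum analysis of greedy set cover~\cite{Chv}, with its dual prices read as token probabilities.

\begin{lemma}\label{lem:cover}
Suppose $N[x]$ meets at most $g\ge1$ parts for every $x\in X$. Then
\begin{enumerate}
\item[(i)] $T\subseteq X\subseteq N[D]$;
\item[(ii)] $|N[v]\cap D|\le|N^2[v]\cap T|$ for every $v\in V$;
\item[(iii)] w.h.p., $|N[x]\cap T|\le2g\lambda$ for every $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The blocks partition $X$, and each lies in the closed neighborhood of its dominator. This gives (i).

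For (ii), map each $u\in D$ to the token of one of its blocks.
This map is injective because the blocks are disjoint, and it sends $u$ into $N[u]$.
It therefore sends $N[v]\cap D$ into $N^2[v]\cap T$.

For (iii), fix $x\in X$ and a part $X_s$ with blocks $Z_1,Z_2,\dots$ in order of creation.
Let $r_j$ be the number of unassigned vertices in $N[x]\cap X_s$ just before step $j$, and let it be $0$ after the last step.
Since $(x,N[x]\cap X_s)$ is a candidate, $|Z_j|\ge r_j$.
Exactly $r_j-r_{j+1}$ vertices of $Z_j$ lie in $N[x]$.
The expected number of tokens of this part in $N[x]$ is thus
\[\sum_j\frac{r_j-r_{j+1}}{|Z_j|}\le\sum_{j:\,r_j>0}\frac{r_j-r_{j+1}}{r_j}\le1+\frac12+\dots+\frac1n\le\lambda.\]
At most $g$ parts contribute.
So $|N[x]\cap T|$ is a sum of independent indicators with mean at most $g\lambda$, and the Chernoff bound gives (iii). \qed
\end{proof}

\subsection{One Phase}

We call an iteration of the loop below a \emph{pass}.
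The choice of $X$ in Line~7 depends on the model, and our analysis allows any choice.

\begin{algorithm}[H]
\caption{\textsc{Phase}, applied to an $A$-state $(I,Q)$}
\begin{algorithmic}[1]
\STATE $a\leftarrow A^{1/80}$; $S\leftarrow\textsc{Sparsify}(Q,a,80)$
\STATE $I\leftarrow I\cup\textsc{Mark}(S,a^2)$; $U\leftarrow V\setminus N^3[I]$
\STATE Each $v\in U$ picks $c(v)\in N[v]\cap Q$, and each $u\in Q$ picks $\pi(u)\in N[u]\cap S$, by least ID
\STATE For $s\in S$, define the \emph{cluster} $C_s=\{v\in U:\pi(c(v))=s\}$
\STATE $D^*\leftarrow\emptyset$
\WHILE{$P:=V\setminus(N^3[I]\cup N[D^*])$ is nonempty}
\STATE Choose $X\subseteq P$, and partition it into the parts $X_s=X\cap C_s$
\STATE $(D,T)\leftarrow\textsc{Cover}(X)$
\STATE $I\leftarrow I\cup\textsc{Mark}(T,a^9)$; $D^*\leftarrow D^*\cup D$
\ENDWHILE
\RETURN $(I,Q')$, where $Q'=D^*\setminus N^2[I]$
\end{algorithmic}
\end{algorithm}

Line~3 is well defined because $U\subseteq N[Q]$ and $Q\subseteq N[S]$.
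Since $I$ only grows, we always have $P\subseteq U$, so the parts in Line~7 do partition $X$.

\begin{lemma}\label{lem:phase}
Let $(4\lambda)^{80}\le A\le n$. W.h.p.\ both of the following hold.
\begin{enumerate}
\item[(i)] For every $v\in U$, the set $N[v]$ meets at most $a^8$ clusters.
\item[(ii)] If the loop ends within $a$ passes, then $(I,Q')$ is a $\sqrt A$-state.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $a\ge4\lambda$.
By Lemma~\ref{lem:sparsify}, the set $S$ satisfies the hypothesis of Lemma~\ref{lem:mark} with $b=a^2$.
Taking $r=3$ there shows that every $v\in U$ has $|N^3[v]\cap S|<a^8$.
Since $C_s\subseteq N^2[s]$, the set $N[v]$ can meet $C_s$ only if $s\in N^3[v]$.

(ii) Each call to \textsc{Mark} returns an independent subset of $Q$ or of $P$.
At the time of the call that set is disjoint from $N[I]$, so $I$ stays independent.
Clearly $Q'\cap N[I]=\emptyset$.

Let $v\notin N^3[I]$ at the end.
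The loop has ended, so some $u\in D^*$ lies in $N[v]$.
If $u$ were in $N^2[I]$, then $v$ would be in $N^3[I]$.
Hence $u\in Q'$, which proves $V=N^3[I]\cup N[Q']$.

It remains to bound the degree.
Consider one of the first $a$ passes, and condition on everything up to its choice of $X$.
By (i) and Lemma~\ref{lem:cover}(iii), w.h.p.\ every token $t$ satisfies
\[|N[t]\cap T|\le2\lambda a^8\le a^9.\]
Now condition on $T$ and apply Lemma~\ref{lem:mark} with $b=a^9$ and $r=2$.
Together with Lemma~\ref{lem:cover}(ii), it shows that w.h.p.\ every vertex $u$ outside $N^2[I]$ after this pass satisfies
\[|N[u]\cap D|\le|N^2[u]\cap T|<a^{36}.\]
A vertex $u\in Q'$ is outside $N^2[I]$ after every pass.
Summing over at most $a$ passes gives $|N[u]\cap D^*|\le a^{37}\le\sqrt A$. \qed
\end{proof}

\subsection{Combining the Phases}

\begin{theorem}\label{thm:local}
On any graph with at most $n$ vertices, a 3-ruling set can be computed w.h.p.\ in $\poly(\log\log n)$ LOCAL rounds, using $\poly(\log n)$ random bits per vertex.
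\end{theorem}
\begin{proof}
Run \textsc{Phase} with $X=P$.
By Lemma~\ref{lem:cover}(i), there is at most one pass.
The cluster $C_s$ lies within two hops of $s$, and the vertices of its nonempty candidates lie within three.
So $s$ can execute \textsc{Cover} for its part and report the results in $O(1)$ rounds.
The least vertex of each block supplies the random bits for choosing its token.
All other lines also take $O(1)$ rounds.

Start from the $n$-state $(\emptyset,V)$ and run phases while $A\ge(4\lambda)^{80}$, replacing $A$ by $\sqrt A$ each time.
By Lemma~\ref{lem:phase}, after $O(\log\log n)$ phases we w.h.p.\ have a state with $\Delta(G[Q])\le\poly(\log n)$.
An MIS of $G[Q]$ then takes $\poly(\log\log n)$ rounds.
By $(*)$, adding it to $I$ gives a 3-ruling set. \qed
\end{proof}

\section{Ruling Sets with Polynomially Smaller Memory}\label{sec:mpc}

Fix $0<\delta<1$.
A cluster may be too large for a machine with $O(n^\delta)$ words.
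We therefore run \textsc{Cover} on a sample of each cluster.
The old dominators ensure that the greedy cover is small, and a small cover of the sample dominates most of the cluster.

\subsection{A Phase in Constant Rounds}

\begin{lemma}\label{lem:mpcphase}
Let $(4\lambda)^{80}\le A\le n^{\delta/16}$.
An $A$-state can w.h.p.\ be turned into a $\sqrt A$-state in $O(1)$ MPC rounds, with $O(n^\delta)$ words per machine and $O(m+n)$ words in total.
\end{lemma}
\begin{proof}
Let $\sigma=n^{\delta/4}$.
In each pass put $P_s=P\cap C_s$.
Include each vertex of $P_s$ in $X$ independently with probability $\min\{1,\sigma/|P_s|\}$.
W.h.p.\ $|X_s|\le2\sigma$ for all $s$.

\emph{Cost of a pass.}
To list the nonempty candidates for $X_s$, it suffices to know $c(x)$ and $N[x]\cap X$ for each $x\in X_s$.
By Lemma~\ref{lem:phase}(i), $|N[x]\cap X|\le2\sigma a^8$.
So the data for one part occupy $O(\sigma^2a^8)=O(n^\delta)$ words.
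Over all parts they occupy $O(m+n)$ words, since each edge appears at most twice.
We sort these data by cluster and execute \textsc{Cover} for each part on one machine.
Every other operation of \textsc{Phase} consists of $O(1)$ counting steps and minimum computations over neighbors.

\emph{Number of passes.}
The candidates of the second kind partition $X_s$.
There are at most $A+1$ of them, because $c(X_s)\subseteq N[s]\cap Q$ and $s\in Q$.
Each greedy step therefore assigns at least a $1/(A+1)$ fraction of the unassigned vertices of $X_s$.
So the set $D_s$ of dominators chosen for $X_s$ has size at most $(A+1)\lambda$.

Condition on $P_s$.
Call a set $Y\subseteq V$ \emph{bad} if $|Y|\le(A+1)\lambda$ and $|P_s\setminus N[Y]|>|P_s|/\sqrt\sigma$.
For a fixed bad $Y$, the probability that $X_s\subseteq N[Y]$ is at most $e^{-\sqrt\sigma}$.
The probability that this happens for some bad $Y$ is at most
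\[(n+1)^{(A+1)\lambda}e^{-\sqrt\sigma}\le\exp\big(O(\lambda^2n^{\delta/16})-n^{\delta/8}\big).\]
Since $X_s\subseteq N[D_s]$, the set $D_s$ is w.h.p.\ not bad.
Each pass thus shrinks every $P_s$ by a factor of at least $n^{\delta/8}$.
The loop ends within $8/\delta+1\le a$ passes, and Lemma~\ref{lem:phase}(ii) applies. \qed
\end{proof}

\subsection{Finishing by Ball Growing}

We finish with the ball-growing technique of~\cite{LW,HPS}.
Let $H$ have maximum degree at most $A\ge2$, and suppose $A^r=n^{o(1)}$.
If each vertex sends its ball of radius $j$ to all members of that ball, then every vertex learns its ball of radius $2j$.
After $O(\log r)$ such steps all balls of radius $r$ are known, together with $\poly(\log n)$ random bits for each member.
Each step moves $A^{O(r)}\poly(\log n)=n^{o(1)}$ words per vertex.
So an $r$-round LOCAL algorithm on $H$ that uses this many random bits can be simulated in $O(\log r)$ MPC rounds with $n^{1+o(1)}$ total memory.

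Let $R=\poly(\log\log n)$, with $R\ge\log\log n$, bound the running time in Theorem~\ref{thm:local}.
The schedule in part (ii) below, a few direct phases followed by ball growing, is modeled on the lazy and speedy phases of~\cite{HPS}.

\begin{theorem}\label{thm:mpc}
Fix $0<\delta<1$.
In MPC with $O(n^\delta)$ words per machine and $O(m)+n^{1+o(1)}$ words in total, the following can be computed w.h.p.\ on any graph:
\begin{enumerate}
\item[(i)] a 3-ruling set in $O(\log\log n)$ rounds;
\item[(ii)] a 4-ruling set in $O(\log\log\log n)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute $Q=\textsc{Sparsify}(V,n^{\delta/32},\lceil32/\delta\rceil)$ in $O(1)$ rounds.
W.h.p.\ $(\emptyset,Q)$ is an $n^{\delta/16}$-state, so Lemma~\ref{lem:mpcphase} applies from then on.

(i) Run $O(\log\log n)$ phases, until $A<(4\lambda)^{80}$.
The LOCAL MIS algorithm on $G[Q]$ takes $r=\poly(\log\log n)$ rounds, and $A^r=n^{o(1)}$.
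Ball growing simulates it in $O(\log\log\log n)$ rounds.
By $(*)$ we obtain a 3-ruling set.

(ii) Run phases only until $A\le n^{1/R^2}$.
This threshold exceeds $(4\lambda)^{80}$, and reaching it takes $O(\log R)$ phases.
Now $A^R\le n^{1/R}=n^{o(1)}$.
Ball growing simulates the algorithm of Theorem~\ref{thm:local} on $G[Q]$ in $O(\log R)$ further rounds.
By $(*)$ we obtain a 4-ruling set of $G$, and $\log R=O(\log\log\log n)$. \qed
\end{proof}

\begin{corollary}\label{cor:clique}
On a congested clique, the following can be computed w.h.p.\ on any graph:
\begin{enumerate}
\item[(i)] a 3-ruling set in $O(1)$ rounds with load $O(n^{1-1/\poly(\log\log n)})$;
\item[(ii)] a 3-ruling set in $O(\log\log n)$ rounds, and a 4-ruling set in $O(\log\log\log n)$ rounds, each with load $O(n^{7/8})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:heavy} with $\eps=1/4$. Its load is $O(n^{7/8})$.

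For (i), let $q=\lfloor n^{1/(32(R+2))}\rfloor$.
Apply Lemma~\ref{lem:reduce}, and then use Lemma~\ref{lem:simulate} to run the algorithm of Theorem~\ref{thm:local} on $G[V_2]$.

For (ii), the graph $G[V_0]$ has at most $n^{5/4}$ edges.
Theorem~\ref{thm:mpc} with $\delta=1/4$ therefore needs $O(n)$ machines of $O(n^{1/4})$ words to handle it.
Each node plays $O(1)$ machines, and Lemma~\ref{lem:route}(i) simulates an MPC round in $O(1)$ rounds with load $O(\sqrt n)$. \qed
\end{proof}

\section{Conclusion}

A 2-ruling set can be found on a congested clique in constant time with sublinear load and $O(n^{1+\eps})$ messages.
For radius 3, greedy set cover recovers the hop that sparsification loses, so sparsification can be repeated without further growth of the radius.
Our phase uses the third hop twice: to remove vertices adjacent to many clusters, and to remove the vertices served by a discarded dominator.
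It therefore does not give radius 2 in $\poly(\log\log n)$ low-memory MPC rounds, which was asked for in~\cite{KPP}.
We also leave open whether a 3-ruling set can be computed in $O(\log\log\log n)$ such rounds.

\begin{thebibliography}{99}
\bibitem{ACGMW} K.~J. Ahn, G. Cormode, S. Guha, A. McGregor, A. Wirth. Correlation clustering in data streams. ICML 2015.
\bibitem{BBO} A. Balliu, S. Brandt, D. Olivetti. Distributed lower bounds for ruling sets. FOCS 2020.
\bibitem{BLMU} M. Baumecker, R. Latypov, Y. Maus, J. Uitto. Near-optimal distributed 2-ruling sets on graphs with low arboricity. arXiv:2606.11974, 2026.
\bibitem{BKP} T. Bisht, K. Kothapalli, S.~V. Pemmaraju. Brief announcement: Super-fast $t$-ruling sets. PODC 2014.
\bibitem{CKPU} M. Cambus, F. Kuhn, S. Pai, J. Uitto. Time and space optimal massively parallel algorithm for the 2-ruling set problem. DISC 2023. arXiv:2306.00432.
\bibitem{CEFH} K. Censor-Hillel, T. Even, M. Flin, M.~M. Halld\'orsson. When MIS and maximal matching are easy in the congested clique. arXiv:2502.21031, 2025.
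\bibitem{CZ} S. Chechik, T. Zhang. Constant-round near-optimal spanners in congested clique. PODC 2022.
\bibitem{Chv} V. Chv\'atal. A greedy heuristic for the set-covering problem. Math. Oper. Res. 4(3), 1979.
\bibitem{GV} B. Gfeller, E. Vicari. A randomized distributed algorithm for the maximal independent set problem in growth-bounded graphs. PODC 2007.
\bibitem{Gha} M. Ghaffari. An improved distributed algorithm for maximal independent set. SODA 2016.
\bibitem{GGKMR} M. Ghaffari, T. Gouleakis, C. Konrad, S. Mitrovi\'c, R. Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. PODC 2018.
\bibitem{GP} J. Giliberti, Z. Parsaeian. Massively parallel ruling set made deterministic. DISC 2024. arXiv:2406.12727.
\bibitem{GSZ} M.~T. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
\bibitem{HPS} J.~W. Hegeman, S.~V. Pemmaraju, V.~B. Sardeshmukh. Near-constant-time distributed algorithms on a congested clique. arXiv:1408.2071.
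\bibitem{KPP} K. Kothapalli, S. Pai, S.~V. Pemmaraju. Sample-and-gather: Fast ruling set algorithms in the low-memory MPC model. FSTTCS 2020. arXiv:2009.12477.
\bibitem{KP} K. Kothapalli, S.~V. Pemmaraju. Super-fast 3-ruling sets. FSTTCS 2012. arXiv:1207.3099.
\bibitem{Len} C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.
\bibitem{LW} C. Lenzen, R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. PODC 2010.
\bibitem{Luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput. 15(4), 1986.
\bibitem{PPPRR} S. Pai, G. Pandurangan, S.~V. Pemmaraju, T. Riaz, P. Robinson. Symmetry breaking in the Congest model: Time- and message-efficient algorithms for ruling sets. DISC 2017. arXiv:1705.07861.
\bibitem{RG} V. Rozho\v{n}, M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC 2020.
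\bibitem{VB} L.~G. Valiant, G.~J. Brebner. Universal schemes for parallel communication. STOC 1981.
\end{thebibliography}
\end{document}
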